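# Reusing the Training Set in the Linear Functional Strategy: A Product Law for the Regularization Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** The linear functional strategy combines regularized rankers, with coefficients fitted on the sample from which the rankers were computed. We ask how much regularization survives this second use of the data. For $q$ Lavrentiev rankers and $m$ examples, the answer is governed by the product $\pi$ of the regularization parameters. For generic targets and $m\pi\ge\log^2m$, the aggregate comes within $O(m^{-1}+(m\pi)^{-2})$ of the risk of the best linear combination. No assumption on the Gram matrix is needed, and the second term cannot be improved. We also characterize the parameter choices that are consistent for all noisy problems with target in the hypothesis space: $q$ must stay bounded, $\pi\to0$, and $\liminf\sqrt m\,\pi>0$. For generic targets of smoothness $r$ and parameters of the standard order, aggregation yields the standard learning rate exactly when $r+\frac12\le q\le r+\frac32$.

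*Keywords:* Regularization, Ranking, Linear functional strategy, Aggregation, Oracle inequality, Rational Krylov space

## 1. Introduction

Least squares ranking in a reproducing kernel Hilbert space [2, 3] requires a regularization parameter. Kriukova, Panasiuk, Pereverzyev and Tkachenko [1] proposed to compute rankers for several parameters $\alpha_1,\dots,\alpha_q$ and to combine them linearly. Their algorithm RLFS-$L_2$ estimates the coefficients from the same $m$ examples that produced the rankers. Constructions of this kind have since been used in other settings, such as learning under covariate shift [4, 5].

Theorem 10 of [1] states that, when all $\alpha_p\ge m^{-1/2}$, the error of the aggregate exceeds that of the best linear combination by $O(m^{-1/2})$. Its proof assumes a bound on the inverse Gram matrix of the rankers that is uniform in $m$. But rankers with a common limit have an asymptotically singular Gram matrix. So the theorem leaves open what happens when several good rankers are combined. Each of them is regularized, but is their aggregate still regularized, and with what parameter?

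We show that for Lavrentiev rankers the relevant parameter is the product $\pi=\alpha_1\cdots\alpha_q$. Without any condition on the Gram matrix, the remainder for generic targets is
$$
\frac1{\sqrt m}+\frac1{m\,\alpha_1\cdots\alpha_q},
$$
and its second term is sharp. The conclusion of [1, Theorem 10] therefore holds for all such problems exactly when the *product* is at least of order $m^{-1/2}$.

The difference from a condition on each factor is substantial. For instance, there is a fixed problem on which each of the three rankers with $\alpha_p=p\,m^{-2/5}$, $p=1,2,3$, has excess risk $O(m^{-3/5})$, while the excess risk of their aggregate does not tend to zero.

That combining predictors on their training set may overfit is an old observation [6]. Aggregation theory usually avoids the problem by an independent sample, for which the optimal remainder in the risk is $q/m$ [7], or by a Mallows-type correction [8]. Recently, Peng [9] attained this remainder for linear combinations of affine estimators without sample splitting. That result concerns a fixed design, uses the noise variance in the correction, and assumes a lower bound on a stable rank. Here the design is random and the noise may be heteroscedastic. We determine exactly when the remainder $O(1/m)$ is attained with no correction at all.

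The closest structural results are those of Kindermann and Zellinger [10], who identified the span of Tikhonov solutions as a rational Krylov space, and of Kindermann [11]. The latter proves optimal rates under deterministic noise, when the parameters are sufficiently large and their number is chosen by the discrepancy principle. We use their representation of the span, and a classical argument for conjugate gradients that also appears in [11]. For polynomial Krylov spaces, consistency is known with data-dependent stopping [12], and prediction bounds are known under assumptions on the Krylov components [13]. To our knowledge, neither the product conditions nor their necessity have been established before.

Section 2 fixes the setting. Section 3 proves the oracle inequality and sufficient conditions for consistency. Section 4 shows by an explicit example that the conditions are necessary, and determines how many rankers can be combined without loss of rate.

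## 2. Problem Setting

Let $K$ be a continuous positive semidefinite kernel on a compact set $X$, with $K(x,x)\le1$ and reproducing kernel Hilbert space $\mathcal H_K$. The symbols $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to this space, and $K_x=K(x,\cdot)$. The examples $(x_i,y_i)$, $i=1,\dots,m$, are drawn independently from a distribution $\rho$ on $X\times[-M,M]$. As in [1], we assume that the target $f_\rho(x)=\mathbb E(y|x)$ belongs to $\mathcal H_K$. We call such a pair $(K,\rho)$ a *problem*. It stays fixed as $m\to\infty$.

Put $\mu=\mathbb EK_x$, $\mu_{\mathbf x}=m^{-1}\sum_iK_{x_i}$, and
$$
L=\mathbb E\,(K_x-\mu)\otimes(K_x-\mu),\qquad 
L_{\mathbf x}=\frac1m\sum_i(K_{x_i}-\mu_{\mathbf x})\otimes(K_{x_i}-\mu_{\mathbf x}).
$$
These are the operators $L_K$ and $m^{-2}S_{\mathbf x}^*\mathbb DS_{\mathbf x}$ of [1]. Both have trace at most one. We write $\|u\|_\rho=\|L^{1/2}u\|$ and $\|u\|_{\mathbf x}=\|L_{\mathbf x}^{1/2}u\|$. The ranking risk $\mathcal E(f)=\mathbb E(y-y'-f(x)+f(x'))^2$ satisfies
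$$
\mathcal E(f)-\mathcal E(f_\rho)=2\|f-f_\rho\|_\rho^2. \tag{1}
$$
With $\xi_i=y_i-f_\rho(x_i)$, the labels enter through
$$
b=\frac1m\sum_iy_i(K_{x_i}-\mu_{\mathbf x})=L_{\mathbf x}f_\rho+\eta,\qquad 
\eta=\frac1m\sum_i\xi_i(K_{x_i}-\mu_{\mathbf x}).
$$

### 2.1. Aggregation of Lavrentiev rankers

The Lavrentiev ranker is $f^\alpha=(\alpha+L_{\mathbf x})^{-1}b$. Our $\alpha$ corresponds to $\alpha/2$ in [1]. Let $0<\alpha_1<\dots<\alpha_q\le1$ be deterministic numbers that may depend on $m$, and set
$$
Q(t)=\prod_{p=1}^q(t+\alpha_p),\qquad \pi=Q(0)=\alpha_1\cdots\alpha_q .
$$
Note that $\pi\le\alpha_1\le\pi^{1/q}$. By partial fractions (cf. [10]), the span of the rankers is
$$
V=\{v_P=(P/Q)(L_{\mathbf x})b:\ \deg P<q\}\subset \operatorname{Range}L_{\mathbf x}.
$$

For $\theta\in\{0,1\}$, let $f_\theta$ be the unique minimizer over $V$ of
$$
\|f\|_{\mathbf x}^2+\theta\langle\mu_{\mathbf x},f\rangle^2-2\langle b,f\rangle .
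$$
The function $f_1$ is exactly RLFS-$L_2$ of [1]. The function $f_0$ minimizes the empirical ranking risk over $V$. Up to an additive constant, it is RLFS-$L_2$ with the constant function added to the rankers. The corresponding errors are defined by
$$
d_\theta(f)^2=\|f-f_\rho\|_\rho^2+\theta\langle\mu,f\rangle^2 .
$$
Thus $2d_0^2$ is the excess risk, and $d_1(f)$ is the $L_2(X,\rho_X)$ distance from $f$ to $f_\rho-\mathbb Ef_\rho$ used in [1].

The normal equations are
$$
\langle L_{\mathbf x}(f_\theta-f_\rho),v\rangle+\theta\langle\mu_{\mathbf x},f_\theta\rangle\langle\mu_{\mathbf x},v\rangle=\langle\eta,v\rangle,\qquad v\in V. \tag{2}
$$
Since $|\langle b,f\rangle|\le M\|f\|_{\mathbf x}$, they imply
$$
\|f_\theta\|_{\mathbf x}^2+\theta\langle\mu_{\mathbf x},f_\theta\rangle^2\le M^2. \tag{3}
$$

### 2.2. Generic targets and noisy problems

**Definition 1.** The target is *$q$-generic* if it has nonzero components in the eigenspaces of at least $q$ distinct positive eigenvalues of $L$. A problem is *noisy* if $\operatorname{Var}(y|x)>0$ almost surely.

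If $L$ has infinite rank, the $q$-generic targets form an open dense subset of $\mathcal H_K$. The condition involves neither $m$ nor the values $\alpha_p$.

An estimator is *consistent* if its excess risk tends to zero in probability. We write $A\lesssim B$ if, for every $\delta>0$, there is a constant $C$ such that $A\le CB$ with confidence $1-\delta$ for all large $m$. The constant may depend on the problem, on $q$ and on $\delta$. If the inequality contains free functions or polynomials, it holds for all of them simultaneously. Limits of random quantities are in probability. For functions of the spectral variable, $\|h\|_\infty=\sup_{[0,1]}|h|$.

## 3. The cost of reusing the training set

Throughout this section $q$ is fixed.

### 3.1. Preliminaries

**Proposition 1.** *Let $T$ be any of the maps $u\mapsto(L-L_{\mathbf x})u$, $u\mapsto\langle\mu-\mu_{\mathbf x},u\rangle$, $u\mapsto\langle\eta,u\rangle$. For deterministic $u$,*
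$$
\mathbb E\|Tu\|^2\le Cm^{-1}\|u\|_\rho^2,\qquad \mathbb E\|T\|_{HS}^2\le Cm^{-1}, \tag{4}
$$
*where $C$ depends only on $M$. If the bounded operator $A$ depends only on $\mathbf x=(x_i)$, then*
$$
\mathbb E(\|A\eta\|^2\,|\,\mathbf x)\le M^2m^{-1}\|AL_{\mathbf x}^{1/2}\|_{HS}^2. \tag{5}
$$
*If $L\ne0$, and $\tau=\tau_m\to0$ is deterministic with $m\tau\ge\log m$, then*
$$
\|(L+\tau)^{-1/2}(L-L_{\mathbf x})(L+\tau)^{-1/2}\|\lesssim\sqrt{\frac{\log m}{m\tau}}. \tag{6}
$$

*Proof.* Let $\psi_i=K_{x_i}-\mu$ and $\bar\psi=\mu_{\mathbf x}-\mu$. Then $\|\psi_i\|\le2$ and
$$
L_{\mathbf x}=\frac1m\sum_i\psi_i\otimes\psi_i-\bar\psi\otimes\bar\psi,\qquad 
\mathbb E\,\bar\psi\otimes\bar\psi=\frac Lm,\qquad 
\mathbb E(\eta\otimes\eta|\mathbf x)\le\frac{M^2}mL_{\mathbf x}.
$$
Together with $\mathbb E\|\langle\psi_i,u\rangle\psi_i\|^2\le4\|u\|_\rho^2$, this gives (5) and the first part of (4). Summation over an orthonormal basis gives the second part.

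For (6) we use the Bernstein inequality [15, Theorem 7.7.1], which passes to Hilbert spaces by finite-dimensional compression. If $Y_i$ are independent, centered and self-adjoint, with $\|Y_i\|\le B$ and $\sum_i\mathbb EY_i^2\le W$, then for $t\ge\|W\|^{1/2}+B/3$,
$$
\mathbb P\Big(\Big\|\sum_iY_i\Big\|> t\Big)\le\frac{8\operatorname{tr}W}{\|W\|}\exp\Big(-\frac{t^2/2}{\|W\|+Bt/3}\Big).
$$
Apply it to the centered versions of $m^{-1}\psi_i'\otimes\psi_i'$, where $\psi_i'=(L+\tau)^{-1/2}\psi_i$. One can take $B=4/(m\tau)$ and $W=BL(L+\tau)^{-1}$, so that $\operatorname{tr}W/\|W\|\le2/\tau\le 2m$ for large $m$. The remaining term is $\|(L+\tau)^{-1/2}\bar\psi\|^2\lesssim(m\tau)^{-1}$. □

The coefficients of a linear combination of the rankers need not be controlled by its size. Its numerator polynomial is, and this will replace the assumption on the Gram matrix.

**Proposition 2.** *(i) If the target is $q$-generic, then $\|P\|_\infty\lesssim\|v_P\|_{\mathbf x}$.*

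*(ii) If the problem is noisy and $L$ has infinite rank, then $\|P\|_\infty\lesssim\sqrt m\,\|v_P\|_{\mathbf x}$.*

*Proof.* Choose $q$ distinct positive eigenvalues of $L$, in case (i) those of Definition 1. Surround them by disjoint compact intervals $J_j\subset(0,\infty)$ containing no other spectral points. Let $\Pi_j$ and $\hat\Pi_j$ be the spectral projections of $L$ and $L_{\mathbf x}$ for $J_j$. By (4), $\|\hat\Pi_j-\Pi_j\|\to0$.

Let $t_j$ minimize $|P|$ on $J_j$. Since $Q\le2^q$ on $[0,1]$, we have $\|v_P\|_{\mathbf x}\ge c|P(t_j)|\,\|\hat\Pi_jb\|$. Lagrange interpolation at the separated nodes $t_j$ yields
$$
\|P\|_\infty\min_j\|\hat\Pi_jb\|\le C\|v_P\|_{\mathbf x}.
$$
In case (i), $\hat\Pi_jb\to\Pi_jLf_\rho\ne0$, which proves the claim.

In case (ii), take a unit vector $u\in\operatorname{Range}\Pi_j$. Given $\mathbf x$, the variable $\sqrt m\langle b,\hat\Pi_ju\rangle$ is a constant plus a sum of independent centered terms bounded by $4M/\sqrt m$. Its conditional variance tends to $\mathbb E[\operatorname{Var}(y|x)\langle K_x-\mu,u\rangle^2]>0$. By the Berry–Esseen theorem,
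$$
\limsup_m\mathbb P(\sqrt m\|\hat\Pi_jb\|\le\epsilon)\le C\epsilon\quad\text{for every }\epsilon>0 .\qquad\square
$$

Let $F_\tau$ be the spectral projection of $L_{\mathbf x}$ for $[0,\tau]$. Every $v=h(L_{\mathbf x})b$ splits as
$$
v=v'+F_\tau h(L_{\mathbf x})\eta,\qquad \|v'\|\le\tau^{-1/2}\|v\|_{\mathbf x}+\tau\|h\|_\infty\|f_\rho\|, \tag{7}
$$
where $v'=(I-F_\tau)v+F_\tau h(L_{\mathbf x})L_{\mathbf x}f_\rho$.

The next proposition adapts the smallest-zero argument from the theory of conjugate gradients; see [14, Chapter 3] and [11].

**Proposition 3.** *Suppose that $\dim V=q$, and write $f_0=h(L_{\mathbf x})b$ with $h=P/Q$. Then $\zeta=1/h(0)$ is positive, and $e=f_0-f_\rho$ satisfies*
$$
\|e\|+\zeta^{-1/2}\|e\|_{\mathbf x}\le C_q\big(\|f_\rho\|+\|\eta\|/\zeta\big).
$$

*Proof.* Let $\sigma$ be the spectral measure of $L_{\mathbf x}$ associated with $b$. It has at least $q$ support points, all in $(0,1]$. By (2), the polynomial $Q-tP$ is orthogonal to all polynomials of degree less than $q$ with respect to $Q^{-2}d\sigma$. Hence it has $q$ simple zeros $0<t_1<\dots<t_q$, and
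$$
R(t):=1-th(t)=\prod_{p=1}^q\frac{1-t/t_p}{1+t/\alpha_p},\qquad \frac1\zeta=\sum_p\Big(\frac1{t_p}+\frac1{\alpha_p}\Big).
$$
On $[0,t_1)$ put $\chi=R\,(1-t/t_1)^{-1/2}$. On this interval,
$$
0\le R\le\chi\le1,\qquad t\chi\le\min(t_1,\alpha_1)\le2q\zeta,\qquad 0\le th^2\le h\le1/\zeta .
$$
These inequalities give the assertion for $F_{t_1}e=F_{t_1}\big(h(L_{\mathbf x})\eta-R(L_{\mathbf x})f_\rho\big)$.

Orthogonality to $(Q-tP)/(t_1-t)$ gives
$$
\int_{t>t_1}\frac{R^2}{t}\,d\sigma\le\int_{t>t_1}\frac{R^2}{t-t_1}\,d\sigma=\frac1{t_1}\int_{t<t_1}\chi^2\,d\sigma\le\frac{(2q\zeta\|f_\rho\|+\|\eta\|)^2}{t_1}.
$$
Since $L_{\mathbf x}e=\eta-R(L_{\mathbf x})b$ and $t_1\ge\zeta$, it follows that
$$
\|(I-F_{t_1})e\|_{\mathbf x}\le\zeta^{-1/2}(2q\zeta\|f_\rho\|+2\|\eta\|).
$$
Finally, $\|(I-F_{t_1})e\|\le\zeta^{-1/2}\|(I-F_{t_1})e\|_{\mathbf x}$. □

### 3.2. An oracle inequality without conditions on the Gram matrix

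**Theorem 4.** *Let the target be $q$-generic and $m\pi\ge\log^2m$. Put $\Delta=m^{-1/2}+(m\pi)^{-1}$. Then*
$$
\mathcal E(f_0)-\min_{V}\mathcal E\lesssim\Delta^2,\qquad d_1(f_1)-\min_{V}d_1\lesssim\Delta .
$$

*Proof.* Put $N=m\Delta=\sqrt m+1/\pi$, $\tau=(\log m)/N$, and $\|u\|_\tau^2=\|u\|_{\mathbf x}^2+\tau\|u\|^2$. The hypothesis gives $\sqrt\Delta\log m=O(1)$.

The right-hand side of (6) equals $\sqrt\Delta$ and tends to zero. Therefore $\|u\|_\tau$ is equivalent to $\|(L+\tau)^{1/2}u\|$, and
$$
|\langle(L-L_{\mathbf x})u,u'\rangle|\lesssim\sqrt\Delta\,\|u\|_\tau\|u'\|_\tau . \tag{8}
$$

*Step 1: norms on $V$.* By Proposition 2, $\|P/Q\|_\infty\le\|P\|_\infty/\pi\lesssim N\|v_P\|_{\mathbf x}$. Applying (7) at the level $N^{-2/3}$, we obtain
$$
\|v\|\lesssim(N^{1/3}+Nm^{-1/2})\|v\|_{\mathbf x}\lesssim\tau^{-1/2}\|v\|_{\mathbf x},\qquad v\in V. \tag{9}
$$
In view of (8), the norms $\|\cdot\|_\tau$, $\|\cdot\|_{\mathbf x}$ and $\|\cdot\|_\rho$ are equivalent on $V$.

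*Step 2: sampling errors on $V$.* We claim that each map $T$ of Proposition 1 satisfies
$$
\|Tv\|\lesssim\Delta\|v\|_{\mathbf x},\qquad v\in V. \tag{10}
$$
Let $\phi=tP/Q$ and $v_P^0=\phi(L)f_\rho$. From
$$
\phi'=\frac{(tP)'}Q-\frac PQ\sum_p\frac t{t+\alpha_p}
$$
we get $\|\phi'\|_\infty\le C_q\|P\|_\infty/\pi$. Expansion in the eigenbases of the two operators shows that $\|\phi(L)-\phi(L_{\mathbf x})\|_{HS}\le\|\phi'\|_\infty\|L-L_{\mathbf x}\|_{HS}$. As $v_P=\phi(L_{\mathbf x})f_\rho+(P/Q)(L_{\mathbf x})\eta$, we conclude that
$$
\|v_P-v_P^0\|\lesssim(\sqrt m\,\pi)^{-1}\|v_P\|_{\mathbf x}.
$$
The elements $v_P^0$ form a deterministic space of dimension at most $q$. Applying (4) to a $\|\cdot\|_\rho$-orthonormal basis of that space gives $\|Tv_P^0\|\lesssim m^{-1/2}\|v_P^0\|_\rho$. Hence $\|Tv_P\|\lesssim m^{-1/2}(\|v_P\|_\rho+\|v_P-v_P^0\|)$, which proves (10).

*Step 3: the error of the aggregate.* Let $e=f_\theta-f_\rho$ and $\varepsilon=\|e\|_{\mathbf x}$. We claim that
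$$
|\langle(L-L_{\mathbf x})e,v\rangle|\lesssim(\Delta+\sqrt\Delta\,\varepsilon)\|v\|_{\mathbf x}\quad(v\in V),\qquad \varepsilon^2\lesssim\|e\|_\rho^2+\Delta. \tag{11}
$$
For $\alpha=\alpha_1$ we have
$$
f^\alpha-f_\rho=(\alpha+L_{\mathbf x})^{-1}(\eta-\alpha f_\rho), \tag{12}
$$
so $\|f^\alpha-f_\rho\|_{\mathbf x}\lesssim\sqrt\Delta+\sqrt\alpha$. Write $f_\theta-f^\alpha=h(L_{\mathbf x})b$ with $h=P/Q$. Proposition 2 and the inequality $\sqrt\alpha/\pi\le N^{1-1/(2q)}$ give
$$
\|h\|_\infty\lesssim(\varepsilon+\sqrt\Delta+\sqrt\alpha)/\pi\lesssim N(\varepsilon+1/\log m).
$$
Decompose $e=e_1+e_2+e_3$, where
$$
\begin{aligned}
e_1&=(I-F_\tau)e+F_\tau h(L_{\mathbf x})\eta,\\
e_2&=F_\tau\big(h(L_{\mathbf x})L_{\mathbf x}-\alpha(\alpha+L_{\mathbf x})^{-1}\big)f_\rho,\\
e_3&=F_\tau(\alpha+L_{\mathbf x})^{-1}\eta .
\end{aligned}
$$
Since $N\sqrt{\tau/m}=\sqrt{\Delta\log m}$ and $N\tau=\log m$, we have
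$$
\|e_1\|_\tau\lesssim\varepsilon+\sqrt\Delta,\qquad \|e_2\|\lesssim1+\varepsilon\log m .
$$
By (5) and (4), $\|(L-L_{\mathbf x})e_3\|\lesssim m^{-1}\alpha^{-1/2}\le\sqrt N/m$. Using (8) for $e_1$, (10) for $e_2$ and (9) for $e_3$, we obtain the first part of (11).

Moreover, $\|e_3\|_\tau\lesssim N\sqrt{\tau/m}$, $\tau\le\Delta\log m$ and $\sqrt\tau\log m\to0$. Thus $\|e\|_\tau\lesssim\varepsilon+\sqrt{\Delta\log m}$. Now (8) gives $|\varepsilon^2-\|e\|_\rho^2|\lesssim\sqrt\Delta\,\varepsilon^2+\Delta$, and the second part of (11) follows.

*Step 4: an improvement for $\theta=0$.* By Proposition 2 and (3), Proposition 3 applies with $1/\zeta\lesssim N$. If $\zeta\ge m^{-1/2}$, it gives $\|e\|\lesssim1$, and we use (10). Otherwise it gives $\varepsilon\lesssim(m\zeta)^{-1/2}\lesssim\sqrt\Delta$, and we use (11). In both cases
$$
|\langle(L-L_{\mathbf x})e,v\rangle|\lesssim\Delta\|v\|_{\mathbf x},\qquad v\in V. \tag{13}
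$$

*Step 5: conclusion.* Let $f_V$ minimize $d_\theta$ over $V$, and put $v=f_\theta-f_V$. By orthogonality,
$$
\mathcal R:=d_\theta(f_\theta)^2-d_\theta(f_V)^2=\|v\|_\rho^2+\theta\langle\mu,v\rangle^2=\langle Le,v\rangle+\theta\langle\mu,f_\theta\rangle\langle\mu,v\rangle .
$$
Using (2), we rewrite this as
$$
\mathcal R=\langle(L-L_{\mathbf x})e,v\rangle+\langle\eta,v\rangle+\theta\langle\mu-\mu_{\mathbf x},f_\theta\rangle\langle\mu,v\rangle+\theta\langle\mu_{\mathbf x},f_\theta\rangle\langle\mu-\mu_{\mathbf x},v\rangle .
$$
By (3), (10) and Step 1, the last three terms are $\lesssim\Delta\sqrt{\mathcal R}$.

For $\theta=0$, (13) yields $\mathcal R\lesssim\Delta^2$, which is the first assertion by (1). For $\theta=1$, (11) yields $\mathcal R\lesssim\Delta^2+\Delta(d_1(f_V)^2+\mathcal R)$. Since $\Delta\to0$ and $d_1(f_V)\le d_1(0)\le M$, we get $\mathcal R\lesssim\Delta^2+\Delta d_1(f_V)$. This implies the second assertion. □

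### 3.3. Sufficient conditions for consistency

For consistency alone we can remove the logarithms and also treat non-generic targets.

**Proposition 5.** *Let $\pi\to0$. Then $f_0$ is consistent in each of the following cases:*

*(i) the target is $q$-generic and $\liminf m\pi>0$;*

*(ii) the problem is noisy and $\liminf\sqrt m\,\pi>0$.*

*Proof.* Let $\lambda_j$ and $\hat\lambda_j$ be the decreasingly ordered eigenvalues of $L$ and $L_{\mathbf x}$. Let $\Pi$ project onto the first $n$ eigenvectors of $L$. By Ky Fan's principle,
$$
\omega(\tau):=\sum_j\min(\hat\lambda_j,\tau)\le n\tau+\operatorname{tr}((I-\Pi)L_{\mathbf x}).
$$
The last term has expectation at most $\sum_{j>n}\lambda_j$. Hence $\omega(\tau_m)\to0$ for every deterministic $\tau_m\to0$.

By (5) and (12),
$$
\|f^{\alpha_1}-f_\rho\|_{\mathbf x}^2\lesssim\alpha_1+\frac{\omega(\alpha_1)}{m\alpha_1}\to0 .
$$
Put $e=f_0-f_\rho$. Equation (2) with $v=f_0-f^{\alpha_1}$ gives
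$$
\|e\|_{\mathbf x}\le2\|f^{\alpha_1}-f_\rho\|_{\mathbf x}+\sup_{v\in V,\ \|v\|_{\mathbf x}\le1}\langle\eta,v\rangle . \tag{14}
$$
If $L$ has finite rank, then $\operatorname{Range}L_{\mathbf x}\subset\operatorname{Range}L$ almost surely. With probability tending to one, $L\le2L_{\mathbf x}$ and $\|v\|\le C\|v\|_{\mathbf x}$ on $V$. The claim then follows from (14).

Let $L$ have infinite rank. In both cases Proposition 2 gives
$$
\|P\|_\infty/\pi\lesssim m\|v_P\|_{\mathbf x}. \tag{15}
$$
Use (7) with $\tau=m^{-2/3}$. Then $\|v'\|\lesssim m^{1/3}\|v\|_{\mathbf x}$, and by (5),
$$
|\langle\eta,v\rangle|\lesssim(m^{-1/6}+m\|F_\tau\eta\|^2)\|v\|_{\mathbf x}\lesssim(m^{-1/6}+\omega(\tau))\|v\|_{\mathbf x}.
$$
So $\|e\|_{\mathbf x}\to0$ by (14).

To pass to the risk, let $D$ be the positive part of $L-2L_{\mathbf x}$. Then
$$
\|e\|_\rho^2\le2\|e\|_{\mathbf x}^2+\|D^{1/2}e\|^2 .
$$
Inequality (6) at the level $m^{-1}\log^2m$ shows that $\|D\|\lesssim m^{-1}\log^2m$. By (3), (7) and (15),
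$$
e=e'+\sum_{j=0}^{q-1}c_jF_\tau h_j(L_{\mathbf x})\eta,\qquad \|e'\|\lesssim m^{1/3},\quad |c_j|\lesssim m,
$$
where the functions $h_j=\pi t^j/Q$ are deterministic and bounded by one. Therefore (5) gives
$$
\|D^{1/2}e\|^2\lesssim m^{-1/3}\log^2m+m\operatorname{tr}(DL_{\mathbf x}).
$$

It remains to show that the last term tends to zero. Put $Z=L-L_{\mathbf x}$ and $Z'=Z-\Pi Z\Pi$. The identity $\|D\|_{HS}^2=\operatorname{tr}(D(L-2L_{\mathbf x}))$ implies
$$
2\operatorname{tr}(DL_{\mathbf x})\le\operatorname{tr}(DL),\qquad \|D\|_{HS}^2+\operatorname{tr}(DL)=2\operatorname{tr}(DZ).
$$
For fixed $n$, we have $2\Pi Z\Pi\le L/2$ with probability tending to one. On that event,
$$
\|D\|_{HS}^2+\tfrac12\operatorname{tr}(DL)\le2\operatorname{tr}(DZ')\le\|D\|_{HS}^2+\|Z'\|_{HS}^2,
$$
and hence $\operatorname{tr}(DL_{\mathbf x})\le\|Z'\|_{HS}^2\le2\|Z(I-\Pi)\|_{HS}^2$. By (4), the last quantity has expectation at most $Cm^{-1}\sum_{j>n}\lambda_j$. As $n$ is arbitrary, $m\operatorname{tr}(DL_{\mathbf x})\to0$. □

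## 4. Sharpness of the product conditions

### 4.1. An academic example

Let $X=[0,1]$ and let $\rho_X$ be the Cantor measure. On the Cantor set, put $s_j(x)=1$ or $-1$ according as the $j$-th ternary digit of $x$ is $2$ or $0$. Extend $s_j$ continuously to $X$ with $|s_j|\le1$. Under $\rho_X$ the $s_j$ are independent random signs. For $\lambda_j\ge0$ with $\sum_j\lambda_j\le1$, consider
$$
K(x,x')=\sum_j\lambda_js_j(x)s_j(x'),\qquad y=f_\rho(x)+\xi, \tag{16}
$$
where $\xi$ is a further independent random sign.

This problem is noisy. The nonzero functions $\sqrt{\lambda_j}s_j$ form an orthonormal basis of $\mathcal H_K$ and are eigenfunctions of $L$ with eigenvalues $\lambda_j$. Also $\mu=0$, so $d_0=d_1$. All our targets will be finite combinations of these eigenfunctions. They therefore satisfy every source condition considered in [1].

We first show that the product cannot be too large.

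**Proposition 6.** *Let $q$ be fixed, $\lambda_1>\dots>\lambda_{q+1}>0$, $\lambda_j=0$ for $j>q+1$, and $f_\rho=s_1+\dots+s_{q+1}$. Then $\pi\lesssim\min_Vd_0+m^{-1/2}$.*

*Proof.* We have $b-L_{\mathbf x}v_P=((Q-tP)/Q)(L_{\mathbf x})b$. The numerator has degree at most $q$ and equals $\pi$ at zero. The proof of Proposition 2(i), with $q+1$ intervals, gives
$$
\pi\lesssim\|b-L_{\mathbf x}v_P\|_{\mathbf x}\le\|\eta\|+\lambda_{q+1}^{-1/2}\|v_P-f_\rho\|_\rho .\qquad\square
$$

For the opposite direction we insert long blocks of equal eigenvalues. In the next two propositions, $V$ may be any subspace of $\operatorname{Range}L_{\mathbf x}$, with $f_\theta$ defined as before.

**Proposition 7.** *Fix positive $\lambda_1,\dots,\lambda_{n_1}$ with sum at most $1/2$, and $f_\rho\in\operatorname{span}\{s_1,\dots,s_{n_1}\}$. Let $\tau=\tau_m>0$ satisfy $m\tau_m\to0$ along an infinite set of integers. One can complete the sequence $(\lambda_j)$ and choose integers $m_k$ in that set, integers $n_k$, and numbers $\gamma_k>2\tau_{m_k}$, so that the following hold along $m=m_k$ with probability tending to one.*

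*(i) The nonzero spectrum of $L_{\mathbf x}$ consists of $n_k$ eigenvalues in $[\gamma_k,1]$ and $m-1-n_k$ eigenvalues in $[\tau/2,2\tau]$.*

*(ii) With $F=F_{2\tau}$, we have $\frac12\le\|L_{\mathbf x}^{-1/2}F\eta\|^2\le1$.*

*(iii) With absolute constants $c,C>0$, for all $f\in V$, $0\ne v\in V$ and $\theta\in\{0,1\}$,*
$$
d_0(f)\le C\|f-f_\rho\|_{\mathbf x}+o(m^{-1/2}),\qquad 
d_0(f_\theta)\ge c\,\frac{\langle\eta,v\rangle}{\|v\|_{\mathbf x}}-O_P(m^{-1/2}). \tag{17}
$$
*Each $m_k$ may be taken arbitrarily large after $n_k$ and $\gamma_k$ have been fixed.*

*Proof.* By [16, Theorem 4.6.1], there is an absolute integer $C_0$ such that a $C_0m\times m$ matrix $A$ of independent signs satisfies $\|(C_0m)^{-1}A^TA-I\|\le1/2$ with probability at least $1-2e^{-m}$.

Suppose that $\lambda_1,\dots,\lambda_{n_k}$ have been chosen, and let $\gamma_k$ be half their minimum. Take $m=m_k$ so large that $m>kn_k$, $2\tau_m<\gamma_k$, and
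$$
m\tau_m\le2^{-k}\min\{1/2,\tau_{m_1},\dots,\tau_{m_{k-1}}\}.
$$
Require also that, with probability at least $1-1/k$, the empirical covariance and second moment matrices of $(s_1,\dots,s_{n_k})$ lie between $I/2$ and $2I$. Set $n_{k+1}=n_k+C_0m$ and
$$
\lambda_j=\tau_m/C_0\qquad\text{for }n_k<j\le n_{k+1}.
$$
The resulting sequence satisfies $\sum_j\lambda_j\le1$ and $\sum_{j>n_{k+1}}\lambda_j\le2^{-k}\tau_{m_k}$.

The nonzero eigenvalues of $L_{\mathbf x}$ are those of $m^{-1}(K(x_i,x_l))_{i,l}$ compressed to the vectors with zero sum. The coordinates $j\le n_k$ contribute to this compression a matrix of rank $n_k$ whose nonzero eigenvalues are at least $\gamma_k$. The coordinates $j>n_k$ contribute, before and after compression, a matrix between $\tau I/2$ and $2\tau I$. Weyl's inequalities give (i).

Since $L_{\mathbf x}$ has rank $m-1$, we have $\|L_{\mathbf x}^{-1/2}\eta\|^2=1-(m^{-1}\sum_i\xi_i)^2$. The leading $n_k$ eigenvalues contribute a part with conditional mean $n_k/m\to0$. This proves (ii).

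For (iii), put $|u|_m^2=m^{-1}\sum_iu(x_i)^2=\|u\|_{\mathbf x}^2+\langle\mu_{\mathbf x},u\rangle^2$. On the first $n_k$ coordinates, $|u|_m$, $\|u\|_{\mathbf x}$ and $\|u\|_\rho$ are equivalent with absolute constants. On the remaining coordinates, all three are at most $\sqrt{2\tau}\|u\|$. On the $k$-th block $|u|_m^2\le2C_0\|u\|_\rho^2$, and beyond it $|u|_m^2\le2^{-k}\tau\|u\|^2$. Consequently, for all $u\in\mathcal H_K$,
$$
|u|_m+\|u\|_\rho\le C(\|u\|_{\mathbf x}+\sqrt\tau\|u\|),\qquad |u|_m\le C\|u\|_\rho+2^{-k/2}\sqrt\tau\|u\|. \tag{18}
$$
For $v,f\in V$, part (i) gives
$$
\sqrt\tau\|v\|\le\sqrt2\|v\|_{\mathbf x},\qquad \sqrt\tau\|f-f_\rho\|\le\sqrt2\|f-f_\rho\|_{\mathbf x}+\sqrt\tau\|f_\rho\|,
$$
and the last term is $o(m^{-1/2})$. Substituting in (18), we obtain the first part of (17). For $k\ge3$ we also obtain
$$
|v|_m\le C\|v\|_{\mathbf x},\qquad |f-f_\rho|_m\le Cd_0(f)+o(m^{-1/2}).
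$$
By (2), $\langle\eta,v\rangle\le(|f_\theta-f_\rho|_m+|\langle\mu_{\mathbf x},f_\rho\rangle|)\,|v|_m$. As $\langle\mu_{\mathbf x},f_\rho\rangle=O_P(m^{-1/2})$, the second part of (17) follows. □

**Proposition 8.** *In Proposition 7, let $f_\rho=L^\nu w$, where $\nu\ge1$ is an integer, $w\in\operatorname{span}\{s_1,\dots,s_{n_1}\}$ and $\|w\|\le1$. Let $a=a_m\le1$ satisfy $\sqrt m\,a\to\infty$ along the given set. Suppose that $V$ contains $v=h(L_{\mathbf x})b$, where $h=h_m$ satisfies*
$$
|h(t)|\le t^{-\nu}\ \text{ on }(0,1],\qquad c_1a\le th(t)\le c_2a\ \text{ on }[\tau/2,2\tau],
$$
*with constants $c_1,c_2>0$. Choose $m_k$ so that $a\sqrt m\,\gamma_k^\nu\to\infty$. Then, along $m_k$ and with probability tending to one,*
$$
d_0(f_\theta)\ge\frac{c\,a}{a+\|w\|},\qquad\theta=0,1,
$$
*where $c>0$ depends only on $c_1,c_2$.*

*Proof.* By (i) and (ii), $\langle\eta,Fh(L_{\mathbf x})\eta\rangle\ge c_1a/2$. The remaining part of $\langle\eta,v\rangle$ is bounded in absolute value by $\|\eta\|(c_2a\|f_\rho\|+\gamma_k^{-\nu}\|b\|)=o_P(a)$.

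Similarly, $\|Fv\|_{\mathbf x}\le c_2a(1+\sqrt{2\tau}\|f_\rho\|)$. Writing $f_\rho=L_{\mathbf x}^\nu w+(L^\nu-L_{\mathbf x}^\nu)w$, we get
$$
\|(I-F)v\|_{\mathbf x}\le\|w\|+\gamma_k^{-\nu}\big(\nu\|L-L_{\mathbf x}\|+\|\eta\|\big)=\|w\|+o_P(a).
$$
Insert these bounds in (17). Its error term is negligible, because $a/(a+\|w\|)\ge a/2$. □

### 4.2. Necessary and sufficient conditions

We return to Lavrentiev rankers. The next theorem shows that the term $(m\pi)^{-1}$ in Theorem 4 cannot be replaced by any term of smaller order when it dominates.

**Theorem 9.** *For every fixed $q$ there are $\beta,c>0$ with the following property. Let $a=a_m\le\beta$ satisfy $\sqrt m\,a\to\infty$ and $m\pi a\to0$ along a subsequence. Then there is a problem (16) with a $q$-generic target such that, along a further subsequence and with probability tending to one,*
$$
d_\theta(f_\theta)\ge\min_Vd_\theta+a,\qquad \mathcal E(f_\theta)\ge\min_V\mathcal E+2a^2,\qquad\theta=0,1 .
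$$
*There is also a problem (16) with $f_\rho=0$ for which $d_0(f_\theta)\ge c$ in the same sense.*

*Proof.* Take $\tau=a\pi$, $h=1/Q$ and $\nu=q$. Since $\tau\le\alpha_1$, we have $\pi\le Q\le3^q\pi$ on $[0,2\tau]$. So Proposition 8 applies with $c_1=3^{-q}/2$ and $c_2=2$. The choice $w=0$ proves the last assertion.

Now take $n_1=q$, distinct $\lambda_1,\dots,\lambda_q$, and $w$ of norm $\beta\le1$ with $q$ nonzero coordinates. Then $f_\rho=L^qw$ is $q$-generic, and $d_0(f_\theta)\ge ca/(2\beta)$.

The space $V$ contains
$$
f^*=g(L_{\mathbf x})b,\qquad g(t)=\frac1t\Big(1-\frac\pi{Q(t)}\Big), \tag{19}
$$
and $f^*-f_\rho=g(L_{\mathbf x})\eta-\pi Q(L_{\mathbf x})^{-1}f_\rho$. We have $0\le tg(t)\le\min(1,qt/\pi)$. The hypotheses also imply $\pi=o(m^{-1/2})$. Therefore
$$
\|f^*-f_\rho\|_{\mathbf x}\le2qa+\gamma_k^{-1/2}\|\eta\|+(\sqrt{2\tau}+\pi\gamma_k^{-q})\|f_\rho\|=2qa+o_P(a).
$$
By (17), $\min_Vd_0\le C_qa$, with $C_q$ independent of $\beta$. Choosing $\beta\le c/(2C_q+2)$ gives the first inequality. The second follows from (1). □

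**Corollary 10.** *Let $q$ be fixed. Each of the bounds*
$$
d_1(f_1)-\min_Vd_1\lesssim m^{-1/2},\qquad \mathcal E(f_0)-\min_V\mathcal E\lesssim m^{-1}
$$
*holds for all problems with $q$-generic targets if and only if $\liminf\sqrt m\,\pi>0$.*

*Proof.* Sufficiency is contained in Theorem 4. For necessity, apply Theorem 9 with $a=\min\{\beta,\ m^{-1/2}(\sqrt m\,\pi)^{-1/2}\}$. □

**Theorem 11.** *(i) Let $q$ be fixed. Then $f_0$ is consistent for all problems with $q$-generic targets if and only if*
$$
\pi\to0,\qquad\liminf m\pi>0 .
$$
*(ii) Let $q=q_m$ be arbitrary. Then $f_0$ is consistent for all noisy problems if and only if*
$$
\sup_mq_m<\infty,\qquad\pi\to0,\qquad\liminf\sqrt m\,\pi>0 .
$$

*Proof.* If $q_m$ is bounded, we may treat separately the finitely many subsequences on which it is constant. Sufficiency is then Proposition 5. Proposition 6 shows that $\pi\to0$ is necessary. If $\liminf m\pi=0$, Theorem 9 with $a=\beta$ gives inconsistency for a generic target. If $\liminf\sqrt m\,\pi=0$, the last assertion of Theorem 9, with $a$ as in Corollary 10, gives inconsistency for a noisy problem.

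It remains to consider $q_m\to\infty$ along a subsequence. Apply Proposition 7 with $f_\rho=0$ and $\tau=\alpha_1/m^2$, choosing $m_k$ so that $q_{m_k}>n_k$. Let $\hat\lambda_1,\dots,\hat\lambda_{n_k}$ be the leading eigenvalues of $L_{\mathbf x}$, and put
$$
h(t)=\prod_{j=1}^{n_k}(1-t/\hat\lambda_j)\Big/\prod_{p=1}^{n_k+1}(1+t/\alpha_p).
$$
Then $v=h(L_{\mathbf x})b$ belongs to $V$ and equals $Fh(L_{\mathbf x})\eta$. If $m_k$ is large enough, $1/2\le h\le1$ on $[0,2\tau]$. Hence $\langle\eta,v\rangle\ge\tau/8$ and $\|v\|_{\mathbf x}\le2\tau$. By (17), $f_0$ is inconsistent. □

**Remark 1.** The two thresholds correspond to the two parts of Proposition 2. For a generic target the numerator $P$ is controlled by the signal. Otherwise it may be controlled only by the noise, which is weaker by a factor $\sqrt m$. This is a statistical counterpart of the discontinuity at degenerate data described in [11, Proposition 4].

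### 4.3. How many rankers can be combined

We recall Theorem 8 of [1] for Hölder source conditions. Suppose that a regularization family satisfies
$$
|1-tg_\alpha(t)|\le C,\qquad |g_\alpha(t)|\le C/\alpha,\qquad t^\ell|1-tg_\alpha(t)|\le C\alpha^\ell,
$$
so that it has qualification $\ell$. If $f_\rho\in\operatorname{Range}L^r$, $\ell\ge r+\frac12$ and $\alpha=m^{-1/(2r+2)}$, then
$$
\mathcal E(g_\alpha(L_{\mathbf x})b)-\mathcal E(f_\rho)\lesssim m^{-\frac{2r+1}{2r+2}}. \tag{20}
$$

**Corollary 12.** *Let $r>0$ and $\alpha_p=\kappa_p\,m^{-1/(2r+2)}$, with fixed $0<\kappa_1<\dots<\kappa_q$. Consider all problems with $q$-generic targets in $\operatorname{Range}L^r$. The aggregate $f_0$ attains the rate (20) on all of them if and only if*
$$
r+\tfrac12\le q\le r+\tfrac32 .
$$
*It is consistent on all of them if and only if $q\le2r+2$.*

*Proof.* Here $\pi$ is of order $m^{-q/(2r+2)}$. The functions (19) form a family of qualification $q$, so the best element of $V$ satisfies (20) when $q\ge r+\frac12$. The term $(m\pi)^{-2}$ is at most of the order (20) exactly when $q\le r+\frac32$. Thus Theorem 4 gives sufficiency.

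If $q<r+\frac12$, Proposition 6 excludes the rate. If $q>r+\frac32$, apply Theorem 9 with $a=m^{-(2r+1)/(4r+4)}\log m$. The statement on consistency follows from Proposition 5 and from Theorem 9 with $a=\beta$. □

The example in the Introduction is the case $r=1/4$, $q=3$. For schemes of high qualification, two rankers already suffice to destroy consistency.

**Corollary 13.** *Let $g_\alpha(t)=\alpha^{-1}g(t/\alpha)$ have integer qualification $\ell\ge1$, where $g$ is continuous at zero and $g(0)>0$. Suppose that $m\alpha^{\ell+1}\to0$. Then there is a problem (16) on which both aggregates $f_0,f_1$ of the rankers $g_\alpha(L_{\mathbf x})b$ and $g_{2\alpha}(L_{\mathbf x})b$ are inconsistent.*

*Proof.* Put $h=(g_\alpha-g_{2\alpha})/(C\alpha^\ell)$. For a suitable $C$, the qualification gives $|h(t)|\le t^{-\ell-1}$. With $\tau=\alpha^{\ell+1}$, we have $\tau h(t)\to g(0)/(2C)$ uniformly on $[\tau/2,2\tau]$. Apply Proposition 8 with $a=1$ and $\nu=\ell+1$. □

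This covers $\ell$-times iterated Lavrentiev regularization with $\ell>2r+1$ and $\alpha=m^{-1/(2r+2)}$, where each of the two rankers satisfies (20).

**Remark 2.** Like the bounds in [1], our conditions make no assumption on the decay of the eigenvalues, and they are necessary in that generality. A particular kernel may tolerate a smaller product. The results are asymptotic for each fixed problem, with constants that depend on the problem and on $q$. They concern the magnitude-preserving risk $\mathcal E$, and we make no claim about the fraction of misranked pairs.

## References

[1] G. Kriukova, O. Panasiuk, S. V. Pereverzyev, P. Tkachenko, A linear functional strategy for regularized ranking, RICAM-Report 2015-13 (2015).

[2] C. Cortes, M. Mohri, A. Rastogi, Magnitude-preserving ranking algorithms, in: Proc. 24th International Conference on Machine Learning, 2007, pp. 169–176.

[3] H. Chen, The convergence rate of a regularized ranking algorithm, J. Approx. Theory 164 (2012) 1513–1519.

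[4] M.-C. Dinu et al., Addressing parameter choice issues in unsupervised domain adaptation by aggregation, in: International Conference on Learning Representations, 2023.

[5] M. Holzleitner, S. Pereverzyev Jr., S. V. Pereverzyev, V. Silmana, S. Sivananthan, Towards regularized learning from functional data with covariate shift, arXiv:2601.21019 (2026).

[6] L. Breiman, Stacked regressions, Machine Learning 24 (1996) 49–64.

[7] A. B. Tsybakov, Optimal rates of aggregation, in: Learning Theory and Kernel Machines, Springer, 2003, pp. 303–313.

[8] P. C. Bellec, Optimal bounds for aggregation of affine estimators, Ann. Statist. 46 (2018) 30–59.

[9] J. Peng, Optimal rates for aggregation of affine estimators, arXiv:2609.07166 (2026).

[10] S. Kindermann, W. Zellinger, A rational conjugate gradient method for linear ill-conditioned problems, arXiv:2306.03670 (2023).

[11] S. Kindermann, Regularization of linear inverse problems by rational Krylov methods, arXiv:2601.10389 (2026).

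[12] G. Blanchard, N. Krämer, Kernel partial least squares is universally consistent, arXiv:0902.4380 (2009).

[13] L. Castelli, I. Gannaz, C. Marteau, Regularization and prediction results for PLS regression, arXiv:2410.10237 (2024).

[14] M. Hanke, Conjugate Gradient Type Methods for Ill-Posed Problems, Longman, Harlow, 1995.

[15] J. A. Tropp, An introduction to matrix concentration inequalities, Found. Trends Mach. Learn. 8 (2015) 1–230.

[16] R. Vershynin, High-Dimensional Probability, Cambridge University Press, 2018.
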